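\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\def\WW{\mathcal{W}}\def\ZZ{\mathcal{Z}}\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}\def\VV{\mathcal{V}}\def\SSS{\mathcal{S}}
\def\DD{\mathcal{D}}\def\RR{\mathcal{R}}\def\Ball{\mathbb{B}}

\title{Adaptive Terminal Constraints in Variable-Horizon MPC\\ under Fast Sampling: A Lower Bound and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the final distance to the target achieved by robust variable-horizon model predictive control with adaptive terminal constraints. A fixed linear plant is sampled with period $h\to0$, under bounded, zero-mean, i.i.d.\ disturbances with a bounded density. Although the effect of such disturbances vanishes with $h$, the final distance is shown to exceed a positive constant with probability at least $1-e^{-c/h}$. The result concerns controllable plants and a target at the origin, interior to the constraints. It holds for all such plants under the minimum-time cost, and for all single-input plants of order at least two under any admissible cost that weights the input. For an integrator, the distance can approach the worst-case bound of the non-adaptive scheme. Updating the terminal constraint with the measured disturbance preserves the robust guarantees and reduces the distance to $O(\sqrt h)$ in root mean square, if the initial cost is $O(1/h)$. Chains of integrators show that no causal controller attains a larger exponent on all plants in comparable time.
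\end{abstract}

\section{Introduction}
In Variable-Horizon Model Predictive Control (VH-MPC), the duration of a maneuver is optimized together with the input sequence. Robustness to bounded disturbances is usually obtained by tightening the constraints along a tube \cite{chisci,rawlings}. Finite-time completion for this setting was established in \cite{richards} and extended to move blocking in \cite{shekhar}. When the goal is to intercept a point, the natural fixed terminal constraint sequence (FTCS) guarantees arrival only within the limit set of the tube.

A way to reduce this conservatism is the \emph{adaptive terminal constraint sequence} (ATCS) of Quartullo, Bianchini, Garulli and Giannitrapani \cite{atcs}. It imposes a terminal equality whenever this yields a sufficient cost decrease, and enlarges the terminal set otherwise. The final error is bounded through the horizon length $\bar N$ of the last step at which the equality was used. This quantity is known only at the end of the maneuver. In the simulations of \cite{atcs}, with random disturbances, it is small and the improvement over FTCS is large. Adaptive terminal constraints have since been applied to output feedback \cite{output} and to rendezvous with a rotating target \cite{jgcd}.

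Online relaxation of a terminal constraint also appears in shrinking-horizon MPC \cite{farooqi}, where the least feasible relaxation is computed at each step and a worst-case error bound is derived. It is also known that terminal constraints can deprive nonlinear MPC of any robustness \cite{grimm}. No lower bound on the final distance of ATCS seems to be available.

In this paper, it is shown that the favorable behavior of ATCS under random disturbances can disappear as the sampling period $h$ decreases. The terminal set grows by the worst-case effect of each disturbance sample. The optimizer spends the unused part of this allowance on saving time or fuel, and thereby lowers the cost that the equality problem must beat at the next step. For controllable plants with an interior target, this keeps the final distance bounded away from zero, both in minimum-time MPC and for single-input plants of order at least two with a positive input weight (Theorem~\ref{thm:lower}). A change in one line of the algorithm gives a distance of order $\sqrt h$ for maneuvers of bounded cost (Theorem~\ref{thm:remedy}). The exponent $1/2$ is the best one that holds for all plants (Theorem~\ref{thm:chain}).

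The paper is organized as follows. Section~\ref{sec:PF} recalls ATCS and introduces the sampled model. The lower bound is proven in Section~\ref{sec:lower}, and the modified scheme is analyzed in Section~\ref{sec:remedy}. Two case studies are solved in Section~\ref{sec:cases}, and Section~\ref{sec:end} concludes the paper.

\subsection*{Notation}
Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $\Ball$ is the closed unit ball. The norms $\|\cdot\|$ in the cost are arbitrary. The letter $C$ denotes positive constants, independent of $h$, whose value may change from line to line.

\section{Problem Formulation}\label{sec:PF}
Consider the sampled plant
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad A=e^{hA_c},\quad B=\int_0^h e^{sA_c}B_c\,ds,
\end{equation}
with $x(k)\in\XX(k)\subseteq\mathbb R^n$, $u(k)\in\UU(k)\subset\mathbb R^m$ and $w(k)=h\,d(k)\in\WW=h\DD$. The sets $\XX(k)$ are closed and convex. The sets $\UU(k)$ and $\DD$ are compact and convex, and the origin is interior to $\DD$. Given a gain $K$, let $A_K=A+BK$, $\SSS(0)=\{0\}$, $\SSS(j)=\bigoplus_{i<j}A_K^i\WW$, and
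\[
\ZZ_k(j)=\XX(k+j)\ominus\SSS(j),\qquad \VV_k(j)=\UU(k+j)\ominus K\SSS(j).
\]
For a target trajectory $r(k)$, problem $\mathbb P_k(x,\ZZ_f)$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{N\ge1,\,v,\,z}\quad &N+\gamma_z\sum_{j=0}^{N}\|z_j-r(k+j)\|+\gamma_v\sum_{j=0}^{N-1}\|v_j\|\\
\text{s.t.}\quad &z_0=x,\quad z_{j+1}=Az_j+Bv_j,\quad v_j\in\VV_k(j),\quad 0\le j<N,\\
&z_j\in\ZZ_k(j),\quad 0<j<N,\qquad z_N-r(k+N)\in\ZZ_f,
\end{aligned}
\end{equation}
where $\gamma_z,\gamma_v\ge0$. An input sequence satisfying the tightened constraints is called a \emph{plan}, and an \emph{exact plan} if it ends on the target. Let $\tilde J_k(x)\in[1,\infty]$ be the optimal cost of $\mathbb P_k(x,\{0\})$, and set
\[
\bar\lambda=1-\sup_{w\in\WW}\sum_{j\ge0}\bigl(\gamma_z\|A_K^jw\|+\gamma_v\|KA_K^jw\|\bigr).
\]

ATCS \cite[Algorithm 1]{atcs} solves one problem per step, with optimal cost $J_k$ and horizon $N_k$, and applies the first input. Step $k$ is of one of two types.
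\begin{itemize}
\item It is \emph{accepted} if $k=0$ or $\tilde J_k(x(k))\le J_{k-1}-\bar\lambda$. Then $\ZZ_{f,k}=\{0\}$, and the solution of $\mathbb P_k(x(k),\{0\})$ is used.
\item Otherwise it is \emph{rejected}. Then $\mathbb P_k(x(k),\ZZ_{f,k})$ is solved with the extra constraint $N\le N_{k-1}-1$, where
\begin{equation}\label{eq:update}
\ZZ_{f,k}=\ZZ_{f,k-1}\oplus A_K^{N_{k-1}-1}\WW.
\end{equation}
\end{itemize}
Ties between minimizers may be broken by any measurable causal rule. The first step with $N_k=1$ is the last one, and the completion time is then $N_{ct}=k+1$. Let $\bar k$ be the last accepted step and $\bar N=N_{\bar k}$. The quantity of interest is the final distance
\[
e_f=|x(N_{ct})-r(N_{ct})|.
\]

\begin{assum}\label{as:1}
The data $A_c$, $B_c$, $K$, $\DD$, $x(0)$ and the cost weights and norms do not depend on $h$, and $A_c+B_cK$ is Hurwitz. For all small $h$, $\mathbb P_0(x(0),\{0\})$ is feasible and $\bar\lambda\ge\lambda_0$, for a constant $\lambda_0>0$.
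\end{assum}
\begin{assum}\label{as:2}
The vectors $d(k)\in\DD$ are i.i.d., with zero mean and a bounded density that does not depend on $h$.
\end{assum}
Fixed weights are the natural choice, because $h$ times the cost in \eqref{eq:mpc} discretizes a fixed continuous-time cost. The following facts are established in Theorems 1 and 2 of \cite{atcs} and their proofs.

\begin{prop}[\cite{atcs}]\label{prop}
Let Assumption~\ref{as:1} hold, and let $(z,v)$ be the solution used at a step $k$ with $N_k\ge2$. The candidate
\begin{equation}\label{eq:cand}
\hat z_j=z_{j+1}+A_K^jw(k),\qquad \hat v_j=v_{j+1}+KA_K^jw(k)
\end{equation}
is a plan from $x(k+1)$ with horizon $N_k-1$ and cost at most $J_k-\bar\lambda$. ATCS is recursively feasible, $J_{k+1}\le J_k-\bar\lambda$, $N_{ct}\le\lfloor J_0/\bar\lambda\rfloor$, and $x(N_{ct})-r(N_{ct})\in\SSS(\bar N)$.
\end{prop}
In particular, $J_k\le\tilde J_k(x(k))$ at every step, whether accepted or rejected.

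\section{A Lower Bound for Adaptive Terminal Constraints}\label{sec:lower}
The lower bound holds even when the target is at rest and well inside the constraints.

\begin{assum}\label{as:3}
The pair $(A_c,B_c)$ is controllable, $r\equiv0$ and $x(0)\ne0$. There are $\rho,\bar u>0$, independent of $h$ and $k$, such that $\rho\Ball\subseteq\XX(k)$, $\rho\Ball\subseteq\UU(k)\subseteq\bar u\Ball$ and $\rho\Ball\subseteq\DD$.
\end{assum}

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and suppose that either
\begin{enumerate}
\item[(i)] $\gamma_z=\gamma_v=0$, or
\item[(ii)] $m=1$, $n\ge2$ and $\gamma_v>0$.
\end{enumerate}
Then there are $\delta,c>0$ such that ATCS satisfies $\Pr(e_f\le\delta)\le e^{-c/h}$ for all sufficiently small $h$.
\end{thm}

The proof occupies the rest of this section. It examines the final part of the maneuver, whose duration is at most a small parameter $t>0$. Constants $C$ do not depend on $t$. First $t$ is chosen small, then $\delta$, and finally $h$.

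\subsection{Estimates near the Target}
For $0\le j\le 3t/h$,
\[
|A^{\pm j}-I|\le Ct,\quad |A_K^j-I|\le Ct,\quad |A^{\pm j}B-hB_c|\le Cth,\quad \SSS(j)\subseteq Ct\Ball.
\]
Hence $\ZZ_k(j)$ and $\VV_k(j)$ contain $\frac\rho2\Ball$, and $A_K^j\WW$ contains $\frac{\rho h}2\Ball$. Every plan below has at most $2t/h$ steps and starts or ends within $Ct$ of the origin. It therefore stays within $Ct$ of the origin, and the state constraints can be ignored. A plan from $x$ is exact if and only if
\begin{equation}\label{eq:exact}
x+\sum_{j<N}A^{-j-1}Bv_j=0.
\end{equation}
Let $\bar\ell\ge1$ bound the stage cost $1+\gamma_z\|z\|+\gamma_v\|v\|$ for $|z|\le1$, $|v|\le\bar u$.

Two further facts are needed. First, the tightening is released slowly:
\begin{equation}\label{eq:release}
(1-Cih)\,\VV_{k+i}(j-i)\subseteq\VV_k(j),\qquad 0\le i\le j\le 2t/h.
\end{equation}
Indeed, $K\SSS(j)\subseteq K\SSS(j-i)\oplus\frac{\eta\rho}2\Ball$ with $\eta=Cih\le1$. By convexity, $\VV_{k+i}(j-i)$ contains $(1-\eta)v+\frac{\eta\rho}2\Ball$ whenever it contains $v$, which gives \eqref{eq:release}. Second, the sampled controllability Gramian, divided by $h$, converges to the continuous one. Thus, for each $t'>0$ there is $\delta'>0$ such that, for small $h$,
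\begin{equation}\label{eq:ctrb}
\delta'\Ball\subseteq\bigoplus_{0\le j<\lfloor t'/h\rfloor}A^{-j-1}B\,\tfrac\rho4\Ball.
\end{equation}

\begin{lem}\label{lem:local}
For each small $t$ there are $\delta_1,\mu>0$ with the following properties for small $h$. Let $\tau$ be the first time at which $|x(k)|\le\delta_1$.
\begin{enumerate}
\item[(a)] If $\tau<N_{ct}$, then $N_{ct}-\tau\le t/h$. For $\tau\le k<N_{ct}$, one has $N_k\le J_k\le t/h$, $|x(k)|\le Ct$ and $|x(k+1)-x(k)|\le Ch$.
\item[(b)] If $e_f\le\delta_1/4$, then $N_{ct}-\tau\ge\mu/h$.
\end{enumerate}
\end{lem}
\begin{proof}
Apply \eqref{eq:ctrb} with $t'=\lambda_0t/\bar\ell$ and take $\delta_1=\min\{\delta',t,|x(0)|/2\}$. Then $J_\tau\le\tilde J_\tau(x(\tau))\le\lambda_0t/h$. Item (a) follows from the cost decrease and the boundedness of $u$ and $d$. For (b), note that $\tau\ge1$ and $|x(\tau-1)|>\delta_1$, and that the state moves by at most $Ch$ per step from time $\tau-1$ on.
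\end{proof}

\subsection{Minimum-Time MPC}
In this case a short run of adverse samples causes all later steps to be rejected.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Here $\bar\lambda=1$ and $J_k=N_k$, so the horizon decreases at every step. For $\tau\le k\le N_{ct}-2$, let $\zeta_k$ be the radius of the largest ball about the origin contained in $\ZZ_{f,k}$. Each rejection increases $\zeta_k$ by at least $\rho h/2$. Define the compact convex set
\[
\RR_k=-\bigoplus_{j<N_k-1}A^{-j-1}B\,\VV_k(j).
\]
The horizon $N_k-1$ is infeasible at step $k$. Hence $A^{N_k-1}(x(k)-y)\notin\ZZ_{f,k}$ for all $y\in\RR_k$, and
\begin{equation}\label{eq:outside}
\operatorname{dist}(x(k),\RR_k)>\zeta_k/2.
\end{equation}

Suppose that a later step $k+i$ is accepted, so that it has an exact plan of length at most $N_k-i$. Concatenate $u(k),\dots,u(k+i-1)$ with this plan, and pad with zeros to length $N_k$. The resulting sequence $v$ satisfies
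\[
x(k)+\sum_{j<i}A^{-j-1}w(k+j)=-\sum_{j<N_k}A^{-j-1}Bv_j,
\]
and $(1-Cih)v_j\in\VV_k(j)$ by \eqref{eq:release}. Scaling $v$ by $1-Cih$ and deleting its last entry moves the right-hand side into $\RR_k$, by a distance of at most $Ch(1+it)$. Replacing each $A^{-j-1}$ by $I$ on the left changes that side by at most $Cith$. Therefore, for a constant $C_0$,
\begin{equation}\label{eq:inside}
\operatorname{dist}\Bigl(x(k)+h\sum_{j<i}d(k+j),\ \RR_k\Bigr)\le C_0h(1+it).
\end{equation}

\emph{Persistence of rejections.} By \eqref{eq:outside} and \eqref{eq:inside} with $i=1$, step $k+1$ can be accepted only if $\zeta_k\le C_1h$, for a constant $C_1$. Once $\zeta_k>C_1h$, all later steps are thus rejected.

\emph{Onset of rejections.} The vector $d$ is bounded and has zero mean and nonsingular covariance. Hence there are $\beta,\pi_0>0$ such that $\Pr(\phi^Td\ge\beta)\ge\pi_0$ for every unit vector $\phi$. Take $t$ with $C_0t\le\beta/2$, and an integer $L>2C_0/\beta+2C_1/\rho+1$. Let $\phi_k$ be the unit vector pointing to $x(k)$ from its projection on $\RR_k$. Call the block starting at $k$ \emph{adverse} if $\phi_k^Td(k+j)\ge\beta$ for $0\le j<L$. Given the past, this has probability at least $\pi_0^L$.

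In an adverse block, the left side of \eqref{eq:inside} is at least $i\beta h$ for $i\le L$. All steps $k+i$ with $2C_0/\beta<i\le L$ are then rejected. Hence $\zeta_{k+L}>C_1h$, if the algorithm is still running.

\emph{Final distance.} Consider $\lfloor\mu/(2Lh)\rfloor$ consecutive blocks starting at $\tau$. The probability that the algorithm runs through all of them and none is adverse is at most $(1-\pi_0^L)^{\lfloor\mu/(2Lh)\rfloor}\le e^{-c/h}$. Outside this event, suppose that $e_f\le\delta_1/4$. By Lemma~\ref{lem:local}(b), some block is adverse, and all steps after $\tau+\mu/(2h)$ are rejected. At $k=N_{ct}-2$ this gives $\zeta_k\ge\rho\mu/5$. Since $N_k\ge2$, the plan consisting of one zero input is infeasible, so $|Ax(k)|>\zeta_k$. Thus $e_f\ge\rho\mu/5-Ch>\rho\mu/6$. The claim holds with $\delta=\min\{\delta_1/4,\rho\mu/6\}$.
\end{proof}

\begin{rem}
Without disturbances every step is accepted and $e_f=0$. The proof shows that, in case (i), a disturbance with only $L$ nonzero samples, starting at time $\tau$, already forces $e_f>\delta$. Its total size is $O(h)$.
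\end{rem}
\begin{rem}
Case (i) extends to a moving target with $r(k+1)=Ar(k)+Bu_r(k)$. It suffices that the problem in the variables $x-r$ and $u-u_r$ satisfies the assumptions.
\end{rem}

\subsection{Single-Input Plants with General Weights}
With positive weights, a later step may be accepted by lengthening the horizon, so a different argument is needed. It will be shown that $J_k$ decreases faster than cost is incurred, which is incompatible with reaching the target. Throughout, $m=1$ and $n\ge2$, and $\gamma_v$ is rescaled so that $\|v\|=|v|$. The first lemma allows inputs to be moved in time.

\begin{lem}\label{lem:move}
For each $\Theta\ge1$ there is $C_\Theta$ such that, for integers $1\le q\le t/h$ and $|i|\le\Theta q$,
\[
A^i=I+\sum_{l=0}^{n-1}c_lA^{lq},\qquad\text{with real }|c_l|\le C_\Theta|i|/q.
\]
\end{lem}
\begin{proof}
Let $E=A^q-I$ and $f(z)=(1+z)^{i/q}-1$. For small $t$, one has $|E|\le1/2$ and $f(E)=A^i-I$. By the Cayley--Hamilton theorem, $f(E)=Q(E)$, where $Q$ is the real polynomial of degree less than $n$ that interpolates $f$ at the eigenvalues of $E$, with multiplicity. On $|z|=3/4$, $|f(z)|\le C_\Theta|i|/q$. By Cauchy's formula, a bound of the same form holds for the divided differences defining $Q$. Expanding $Q$ in powers of $1+z$ gives the claim.
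\end{proof}

Consequently, the sum in \eqref{eq:exact} is unchanged if an input amount $a$ is \emph{moved} from position $j$ to position $j'$, with $|j-j'|\le\Theta q$, and corrections of size at most $C_\Theta|a||j-j'|/q$ are added at positions $j',j'-q,\dots,j'-(n-1)q$.

The next lemma states that the disturbance rarely places $\tilde J_k$ in a prescribed band.

\begin{lem}\label{lem:band}
For small $t$ and $h$, and all $k$, $y\in\mathbb R^n$, $s\ge1$ and $b\le t/h$,
\[
\Pr\bigl(b-s<\tilde J_k(y+hd)\le b\bigr)\le Cst.
\]
\end{lem}
\begin{proof}
\emph{A center for each hyperplane.} Let $\psi=B_c/|B_c|^2$ and $\beta_j=\psi^TA^{-j-1}B/h=1+O(t)$. Fix a hyperplane $H=\{x:\psi^Tx=-h\xi\}$ containing a point with $\tilde J_k\le t/h$. Assume $\xi\ge0$, the other case being symmetric. By \eqref{eq:exact}, exact plans from $H$ satisfy $\sum_j\beta_jv_j=\xi$.

Let $\bar v_j=\max\VV_k(j)$, and let $N^\circ\ge0$ be the least integer with $\sum_{j<N^\circ}\beta_j\bar v_j\ge\xi$. Let $v^\circ$ be the nonnegative plan that equals $\bar v_j$ for $j<N^\circ-1$, vanishes for $j\ge N^\circ$, and satisfies $\sum_j\beta_jv_j^\circ=\xi$. It is exact for the point $x^\circ=-\sum_jA^{-j-1}Bv^\circ_j$, which lies in $H$.

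Take $x\in H$ with $\tilde J_k(x)\le t/h$ and an optimal exact plan $v$ of length $N$. Then $M=N-N^\circ\ge0$. One has $\sum_j\beta_j(v_j-v_j^\circ)=0$, and $v_j>v_j^\circ$ for at most $M+1$ indices. Hence $\sum_j|v_j-v_j^\circ|\le C(M+1)$, and
\begin{align}
|x-x^\circ|&=\Bigl|\sum_j(A^{-j-1}B-h\beta_jB_c)(v_j-v_j^\circ)\Bigr|\le Cth(M+1),\label{eq:dist}\\
\sum_j(|v_j^\circ|-|v_j|)&\le\sum_j(1-\beta_j)(v_j^\circ-v_j)\le Ct(M+1).\notag
\end{align}
The states of an exact plan are $z_i=-\sum_{j\ge i}A^{i-j-1}Bv_j$. So the state costs of two exact plans $v,v'$ of length $N$ differ by at most $Ct\sum_j|v_j-v_j'|$. It follows that, for $\alpha\in[0,1]$, the plan $v'=(1-\alpha)v+\alpha v^\circ$ is exact for $x_\alpha=(1-\alpha)x+\alpha x^\circ$ and costs at most $\tilde J_k(x)+Ct\alpha(M+1)$.

\emph{Shortening the plan.} For $N^\circ\le j<N$, the input $v_j'=(1-\alpha)v_j$ can be changed by up to $\alpha\rho/2$ without leaving $\VV_k(j)$. For a small constant $\epsilon\le1/2$, independent of $t$, set
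\[
q=\lfloor M/n\rfloor,\qquad P=\lfloor\epsilon q\rfloor,\qquad g=\lfloor\epsilon\alpha P\rfloor.
\]
If $g\ge1$, split each of the last $g$ inputs of $v'$ into $P$ equal parts, and move one part to each of the positions $N-g-P,\dots,N-g-1$. Each move has length at most $2\epsilon q$, so its corrections are at most $C\epsilon$ times the amount moved.

All receiving positions lie in $[N^\circ,N-g)$. Each of them changes by at most $Cg/P\le C\epsilon\alpha\le\alpha\rho/2$, so the result is again an exact plan. Its input cost has grown by at most $C\epsilon g$ and its state cost by at most $Ctg$. Its last $g$ inputs are zero and can be dropped. For small $\epsilon$ and $t$, the net saving is at least $g/2$.

In all cases $g\ge\epsilon^2\alpha(M+1)/n-4$. Taking $t$ small with respect to $\epsilon^2$ and using \eqref{eq:dist}, one gets
\begin{equation}\label{eq:steep}
\tilde J_k(x_\alpha)\le\tilde J_k(x)+2-\frac{\epsilon^2\alpha(M+1)}{4n}\le\tilde J_k(x)+2-\frac{|x-x_\alpha|}{Cth}.
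\end{equation}

\emph{Volume of the band.} By \eqref{eq:steep}, each ray in $H$ issuing from $x^\circ$ meets the band $\{b-s<\tilde J_k\le b\}$ in a set of diameter at most $Csth$. The set $H\cap(y+h\DD)$ lies in a ball of radius $Ch$, whose center is at some distance $R$ from $x^\circ$. Use polar coordinates about $x^\circ$ in $H$, which has dimension $n-1\ge1$. On this ball the radial Jacobian is at most $C(R+h)^{n-2}$, and the solid angle is at most $C(h/(R+h))^{n-2}$. So the band occupies an $(n-1)$-dimensional volume of at most $Csth^{n-1}$ in the ball. Integrating over the hyperplanes that meet $y+h\DD$ gives a volume of at most $Csth^n$. The density of $hd$ is at most $Ch^{-n}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
\emph{Negative drift.} Define
\[
\ell_k=1+\gamma_z\|x(k)\|+\gamma_v|u(k)|,\qquad \Delta_k=J_{k+1}-J_k+\ell_k.
\]
Since $d$ has a density, there is $\rho'>0$ such that $\DD'=\DD\ominus\rho'\Ball$ has probability at least $1/2$. Let $\tau\le k\le N_{ct}-3$.

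Suppose that step $k+1$ is rejected. Then $N_k\ge3$, so the candidate \eqref{eq:cand} has at least two inputs. By the triangle inequality and $N_k\le t/h$, it costs at most $J_k-\ell_k+Ct$. Hence $\Delta_k\le Ct$.

If in addition $d(k)\in\DD'$, then by \eqref{eq:update} the ball of radius $\rho'h/2$ about the terminal state of the candidate lies in $\ZZ_{f,k+1}$. Fix a small constant $\nu>0$. If the last input of the candidate has modulus at least $\nu$, reduce that modulus by $\nu$, which saves at least $\gamma_v\nu-Ch$. Otherwise drop the last step, which saves at least $1$. In both cases the terminal state moves by at most $C(\nu+t)h\le\rho'h/2$. Therefore $\Delta_k\le Ct-c_1$, with $c_1=\min\{1,\gamma_v\nu\}$ independent of $t$.

Suppose instead that step $k+1$ is accepted. Then $\Delta_k\le\bar\ell$. Moreover, $\Delta_k\le-1$ outside the event
\[
E_k=\{J_k-\bar\ell-1<\tilde J_{k+1}(x(k+1))\le J_k\}.
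\]
Thus, in all cases,
\[
\Delta_k\le Y_k:=Ct-c_1\mathbf 1_{\{d(k)\in\DD'\}}+(\bar\ell+1)\mathbf 1_{E_k}.
\]
Whenever $k\ge\tau$ and $N_k\ge2$, Lemma~\ref{lem:band} shows that the conditional mean of $Y_k$ given the past is at most $Ct-c_1/2\le-c_1/4$.

Fix $\delta\le\delta_1/4$. Apply the Azuma--Hoeffding inequality to the sums below, stopped at the last step, with a union bound over $p\le t/h$. With probability at least $1-e^{-c/h}$, all $p\ge1$ with $\tau+p<N_{ct}$ satisfy
\begin{equation}\label{eq:azuma}
\sum_{j<p}Y_{\tau+j}\le-\frac{c_1p}4+\frac\delta h,\qquad\Bigl|\sum_{j<p}A^{-j-1}w(\tau+j)\Bigr|\le\delta.
\end{equation}
It remains to show that \eqref{eq:azuma} excludes $e_f\le\delta$ when $\delta$ is small. Suppose that both hold. Put $p=N_{ct}-2-\tau$ and $\Sigma=\sum_{j<p}\ell_{\tau+j}$. By Lemma~\ref{lem:local}, $\mu/2\le ph\le t$ and $|x(\tau+p)|\le2\delta$. Summing the $\Delta_k$ yields
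\begin{equation}\label{eq:ledger}
\tilde J_\tau(x(\tau))\ge J_\tau\ge\Sigma+c_1p/4-\delta/h.
\end{equation}

\emph{A cheaper exact plan.} Let $\epsilon'=c_1/(20n\bar\ell)$ and $q=\lfloor\epsilon'p\rfloor$. Consider the sequence $u(\tau),\dots,u(\tau+p-1)$ followed by $nq$ zeros. For this sequence and $x=x(\tau)$, the left side of \eqref{eq:exact} equals
\[
A^{-p}x(\tau+p)-\sum_{j<p}A^{-j-1}w(\tau+j),
\]
which has norm at most $5\delta$.

By \eqref{eq:release}, $(1-\eta)u(\tau+j)\in\VV_\tau(j)$ for $j<p$, with $\eta=Ct$. Split each excess $\eta u(\tau+j)$ into $q$ equal parts and move them to the last $q$ positions, using Lemma~\ref{lem:move} with $\Theta=n+2/\epsilon'$. All corrections fall in the last $nq$ positions. The inputs there have modulus at most $C\eta p/q\le Ct\le\rho/4$.

Now apply \eqref{eq:ctrb} with $t'=\epsilon'\mu/4$. If $10\delta\le\delta'$, the residual in \eqref{eq:exact} can be cancelled by adding inputs of modulus at most $\rho/4$ in these $nq$ positions. The result is an exact plan from $x(\tau)$ at time $\tau$. Its first $p$ inputs are no larger in modulus than those actually applied, and its states have norm at most $Ct$. Hence, for small $t$,
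\[
\tilde J_\tau(x(\tau))\le\Sigma+Ctp+\bar\ell nq\le\Sigma+c_1p/8.
\]
Together with \eqref{eq:ledger}, this gives $\delta\ge c_1ph/8\ge c_1\mu/16$, which is false for small $\delta$.
\end{proof}

\begin{rem}
Case (ii) includes the double integrator with positive state and input weights, which is the type of problem in the first case study of \cite{atcs}. Theorem~\ref{thm:lower} does not contradict those simulations, whose maneuvers last about 13 steps. It is an asymptotic statement, and the required $h$ may be very small.
\end{rem}

\section{VH-MPC with Measured Terminal Constraints}\label{sec:remedy}
Both proofs rely on the growth of the terminal set in all directions. This growth is unnecessary, because $w(k-1)=x(k)-Ax(k-1)-Bu(k-1)$ is known at time $k$. Replace \eqref{eq:update} by
\begin{equation}\label{eq:new}
\ZZ_{f,k}=\ZZ_{f,k-1}\oplus\bigl\{A_K^{N_{k-1}-1}w(k-1)\bigr\},
\end{equation}
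and leave the rest of the algorithm unchanged. Every terminal set is now a single point, so no terminal Minkowski sums of sets have to be computed online. The update follows the endpoint of the standard candidate \eqref{eq:cand} \cite{chisci,richards}. As in \cite{farooqi}, the relaxation depends on the realized disturbance. Assumption~\ref{as:3} is not needed here.

\begin{thm}\label{thm:remedy}
Let Assumption~\ref{as:1} hold, and use the update \eqref{eq:new}.
\begin{enumerate}
\item[(i)] All conclusions of Proposition~\ref{prop} hold for every disturbance sequence in $\WW$, with $\bar N$ referring to the modified scheme.
\item[(ii)] Under Assumption~\ref{as:2}, with $\kappa=\sup_j|A_K^j|$ and $\sigma^2=\mathbb E|d|^2$,
\[
(\mathbb E\,e_f^2)^{1/2}\le3\kappa\sigma h\sqrt{J_0/\bar\lambda}.
\]
In particular, $(\mathbb E\,e_f^2)^{1/2}=O(\sqrt h)$ if $J_0=O(1/h)$.
\end{enumerate}
\end{thm}
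\begin{proof}
(i) The terminal error of the candidate \eqref{eq:cand} is that of the previous solution plus $A_K^{N_k-1}w(k)$. So the candidate is feasible at a rejected step under \eqref{eq:new}. Its other constraints and its cost do not involve the terminal set. Recursive feasibility, the cost decrease and the bound on $N_{ct}$ follow. Since the last step has horizon one,
\begin{equation}\label{eq:final}
x(N_{ct})-r(N_{ct})=\sum_{i=\bar k}^{N_{ct}-1}A_K^{N_i-1}w(i).
\end{equation}
The exponents are distinct and smaller than $\bar N$, and $0\in\WW$. Hence the sum lies in $\SSS(\bar N)$.

(ii) Both $N_i$ and the event $\{i<N_{ct}\}$ are determined before $w(i)$ is drawn. Therefore
\[
M_k=\sum_{i<\min\{k,N_{ct}\}}A_K^{N_i-1}w(i)
\]
is a martingale, and $\mathbb E|M_{N_{ct}}|^2\le\kappa^2\sigma^2h^2J_0/\bar\lambda$. By \eqref{eq:final}, $e_f\le|M_{N_{ct}}|+\max_k|M_k|$. Doob's $L^2$ inequality gives the bound. Finally, $A_K=I+h(A_c+B_cK)+O(h^2)$. A quadratic Lyapunov function for $A_c+B_cK$ thus shows that $\kappa$ stays bounded as $h\to0$.
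\end{proof}

The condition $J_0=O(1/h)$ holds whenever an initial exact plan exists with bounded duration, inputs and tracking errors.

\section{Case Studies}\label{sec:cases}
The first case study quantifies the loss of accuracy of ATCS. The second one bounds the accuracy of every controller.

\subsection{Single Integrator}
Consider $x(k+1)=x(k)+h(u(k)+d(k))$, with $x(0)>0$, $r\equiv0$, no state constraints and $|u|\le\bar u$, where $\bar u>1$. Let $d(k)$ be i.i.d.\ uniform on $\DD=[-1,1]$. Take $K=-1$, $\gamma_z=0$ and $\gamma_v=\gamma\in[0,1)$, with the absolute value as norm. Then $\bar\lambda=1-\gamma$. The limit set of the tube is $[-1,1]$, so FTCS guarantees $e_f\le1$.

For $y\ge0$, define $\theta(y)\in(0,1]$ and $F(y)$ by
\[
y=(\bar u-1)\ln\frac1{\theta(y)}+1-\theta(y),\qquad F(y)=1-\theta(y)-\ln\frac{\bar u+1}{\bar u+\theta(y)}.
\]
Whenever $N_k\ge2$, some optimal plan starts with $u(k)=-\bar u$. Always selecting such a plan is called the \emph{full-thrust rule}.

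\begin{thm}\label{thm:scalar}
For this plant, ATCS has the following properties.
\begin{enumerate}
\item[(i)] If $\gamma\bar u<1$, then $\Pr(e_f\ge F(x(0))-\varepsilon)\to1$ as $h\to0$, for every $\varepsilon>0$. Under the full-thrust rule, $e_f\to F(x(0))$ in probability.
\item[(ii)] If $\gamma\bar u\ge1$, the full-thrust rule gives $e_f\le h$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $a=1-h$, $\ZZ_{f,k}=[-\zeta_k,\zeta_k]$ and $y_k=\max\{|x(k)|-\zeta_k,0\}$. The tightened input bound is $\bar u-1+a^j$, so a plan of length $N$ can cover the distance
\[
R(N)=h\sum_{j<N}(\bar u-1+a^j)=(\bar u-1)Nh+1-a^N.
\]
With $N(y)=\min\{N\ge1:R(N)\ge y\}$, one has $N_k=N(y_k)$ and $J_k=N_k+\gamma y_k/h$. In particular, $J_0=O(1/h)$. By induction, $N_k\ge2$ implies $x(k)>h\bar u$ and $x(k+1)>-h$. Step $k+1$ is accepted if and only if
\begin{equation}\label{eq:test}
N(|x(k+1)|)-N_k+\gamma\,\frac{|x(k+1)|-y_k}h\le\gamma-1.
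\end{equation}

(i) If $\zeta_k\ge(\bar u+1)h$, then $x(k+1)\ge y_k$ and \eqref{eq:test} fails. All later steps are then rejected.

Fix $\epsilon\in(0,1/2]$ such that $\gamma(\bar u+\epsilon)<1$, and $a^j\ge2\epsilon$ for all $j\le J_0$ and all small $h$. Suppose that $d\ge1-\epsilon$ for $L$ consecutive steps starting at $k$. During this run, $x$ decreases by at most $h(\bar u-1+\epsilon)$ per step. So \eqref{eq:test} fails at step $k+i$ whenever $x(k+i)>R(N_{k+i-1}-1)$. In particular, the horizon decreases at every step of the run, accepted or not. Therefore
\begin{align*}
x(k+i)&>R(N_k-1)-ih(\bar u-1+\epsilon),\\
R(N_{k+i-1}-1)&\le R(N_k-1)-(i-1)h(\bar u-1+2\epsilon).
\end{align*}
All steps with $\bar u/\epsilon\le i\le L$ are thus rejected, and each adds at least $2\epsilon h$ to $\zeta$. For a large constant $L$, this gives $\zeta_{k+L}\ge(\bar u+1)h$.

During the first $h^{-1/2}$ steps, $x$ and $\zeta$ change by $O(\sqrt h)$, so the algorithm does not stop. With probability tending to one, such a run occurs among these steps. Then $y_{\bar k}=x(0)+O(\sqrt h)$.

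The $y_k$ remain in a bounded interval, on which $\theta$ is smooth, $F'=\theta/(\bar u+\theta)$ and $a^{N_k-1}=\theta(y_k)+O(h)$. For $\bar k\le k\le N_{ct}-3$,
\[
\zeta_{k+1}=\zeta_k+ha^{N_k-1},\qquad y_{k+1}=y_k+h\bigl(u(k)+d(k)-a^{N_k-1}\bigr).
\]
Taylor's formula gives
\[
\zeta_{k+1}+F(y_{k+1})-\zeta_k-F(y_k)=hF'(y_k)\bigl(\bar u+u(k)+d(k)\bigr)+O(h^2).
\]
Sum over these $O(1/h)$ steps. The terms in $d(k)$ are martingale differences, and by Doob's inequality their sum tends to zero in probability. The terms in $\bar u+u(k)$ are nonnegative, and vanish under the full-thrust rule. Finally, $\zeta_{\bar k}=0$, while at $k=N_{ct}-2$ one has $y_k=O(h)$ and $e_f=\zeta_k+O(h)$. Both claims follow.

(ii) If step $k$ is accepted and $N_k\ge2$, full thrust gives $|x(k+1)|\le y_k-h(\bar u-1)$. The left side of \eqref{eq:test} is then at most $-\gamma(\bar u-1)\le\gamma-1$. So all steps are accepted, and $e_f=|w(N_{ct}-1)|\le h$.
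\end{proof}

As $x(0)\to\infty$, $F(x(0))\to1-\ln(1+1/\bar u)$. This is about $0.82$ for $\bar u=5$, and it tends to $1$ as $\bar u\to\infty$. Under zero-mean noise, the typical error of minimum-time ATCS can therefore be arbitrarily close to the worst-case bound of FTCS. Item (ii) shows that the condition $n\ge2$ in Theorem~\ref{thm:lower}(ii) cannot be dropped.

\subsection{Chain of Integrators}
Consider the sampled version \eqref{eq:sys} of $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=u$, with $|u|\le1$, $r\equiv0$ and no state constraints. Let $d(k)$ be i.i.d.\ uniform on $[-1,1]^n$, and fix $x(0)\ne0$. For small $x(0)$, zero weights and any stabilizing $K$, \eqref{eq:ctrb} shows that Theorems~\ref{thm:lower} and~\ref{thm:remedy} both apply, with $J_0=O(1/h)$.

\begin{thm}\label{thm:chain}
Let $\varepsilon\in(0,1/2]$ and $n=2\lceil6/\varepsilon\rceil$. For all small $h$, every causal controller with $|u|\le1$ satisfies
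\[
\Pr\Bigl(\min_{k\le h^{-2}}|x(k)|\le h^{1/2+\varepsilon}\Bigr)\le Ch,
\]
where $C$ does not depend on the controller.
\end{thm}
\begin{proof}
Let $p=\lceil h^{\varepsilon-1}\rceil$. For $k\le p$, $|x(k)-x(0)|\le Ch^\varepsilon$, so these times can be ignored. For $k>p$, the last $p$ inputs change each of the first $n/2$ coordinates of $x(k)$ by at most $(ph)^{n/2}\le Ch^6$. Hence $|x(k)|\le h^{1/2+\varepsilon}$ requires the first $n/2$ coordinates of
\[
A^px(k-p)+h\sum_{j<p}A^jd(k-1-j)
\]
to have modulus at most $2h^{1/2+\varepsilon}$.

The matrices $A^j$ are upper triangular with unit diagonal. Condition on $x(k-p)$ and on the components with index larger than $i$ of these $p$ disturbances. Coordinate $i$ is then a constant plus $h$ times a sum of $p$ independent uniform variables. That sum has density at most $C/\sqrt p$, by Fourier inversion. So coordinate $i$ meets the requirement with conditional probability at most $Ch^{1/2+\varepsilon}/(h\sqrt p)\le Ch^{\varepsilon/2}$.

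Applying this for $i=n/2,\dots,1$ bounds the probability at time $k$ by $Ch^{n\varepsilon/4}\le Ch^3$. A union bound over $k\le h^{-2}$ completes the proof.
\end{proof}

The modified scheme stops within $O(1/h)$ steps. Even with $h^{-2}$ steps and a stopping time chosen in hindsight, no controller improves the exponent $1/2$ of Theorem~\ref{thm:remedy} on all plants. Better rates remain possible on particular plants, as Theorem~\ref{thm:scalar}(ii) shows.

\section{Conclusions}\label{sec:end}
The accuracy of VH-MPC with adaptive terminal constraints has been analyzed under fast sampling and zero-mean random disturbances. For controllable plants with an interior target, the final distance stays bounded away from zero in minimum-time MPC, and for single-input plants of order at least two when the input is weighted. Shifting the terminal point by the measured disturbance keeps the robust guarantees and, for maneuvers of bounded cost, attains the best exponent valid for all plants. The lower bound has not been proven for multi-input plants with nonzero weights, which include the orbital rendezvous of \cite{atcs}, or for $\gamma_v=0<\gamma_z$. These cases remain open.

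\end{document}
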